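# A Short Proof of the Barycenter Theorem for Assignment and Partitioning Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao found the minimal face of a semidefinite relaxation of the quadratic assignment problem by determining the entries, rank, eigenvalues, null space and range of the barycenter of the lifted permutation matrices. We give a three-paragraph proof of the whole theorem for every order $n\ge2$. Symmetry and one trace produce the barycenter directly as a spectral decomposition. No counting of permutations, Schur complement, or prior knowledge of the assignment polytope is needed.

The corresponding theorem for graph partitioning into at least two nonempty parts follows by a linear substitution. For $n\ge3$ we also reprove the theorem that identifies the redundant gangster constraints in the assignment relaxation.

## 1 Introduction and Notation

### 1.1 Introduction

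A semidefinite programming, SDP, relaxation of a 0-1 problem replaces the products of the variables by the entries of a positive semidefinite matrix. For the quadratic assignment problem, QAP, and the graph partitioning problem, GP, the assignment constraints force this matrix to be singular. One therefore restricts it to the smallest face of the semidefinite cone that contains the feasible set, see [BW81].

The central result of Zhao's thesis [ZHA96, Theorem 3.2] describes this face for QAP through the barycenter of the lifted permutation matrices. (See also [ZKRW98], and [WZ99] for GP.) The proof there has five steps. It counts permutations for each type of entry, takes a Schur complement, identifies that complement as a Kronecker product, carries its eigenvalues back to the barycenter, and compares dimensions using the rank of the assignment constraints.

Other routes to parts of the theorem are known. Tunçel [TUN01] obtains Slater points from the affine hull of the feasible solutions, see also [HY24]. This approach yields the rank, range and null space once that hull is known, but it does not give the entries or the eigenvalues. Graham et al. [GHILW20] derive the face from an exposing vector, and refer to [ZKRW98] for strict feasibility. The barycenter is used again in [HSW19, Section 5.1]. In statistics, the formula for the barycenter is equivalent to the mean and variance formulas of Hoeffding [HOE51, Theorem 2], which extend those of Wald and Wolfowitz [WW44]. See [HAN24, Proposition 3.1] for a proof by expanding the moments.

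Our contribution is a shorter proof of all five assertions. It rests on two observations:

- The centered columns of a permutation matrix have the same inner products for every permutation. By symmetry, these inner products determine the barycenter.
- The resulting formula is already a spectral decomposition, and the projector in it expresses the assignment constraints.

The device used in the first observation, identifying an invariant average from its trace, is classical. It is how Schur's orthogonality relations are proved, see [SER77, Section 2.2]. We use an elementary instance of it and assume none of the results cited above.

Section 2 treats QAP, and Section 3 deduces the theorem for GP. Section 4 compares the argument with the earlier ones.

### 1.2 Notation

We write $\mathcal S_r$ for the real symmetric matrices of order $r$, with the trace inner product, and $\mathcal P_r$ for the positive semidefinite cone. Range and null space are denoted $\mathcal R$ and $\mathcal N$, and $A\oplus B$ is a block diagonal matrix. The vector $u_i$ is the $i$th unit vector, $e_r\in\mathbb R^r$ is the vector of ones, and

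$$E_r:=e_re_r^t,\qquad P_r:=I_r-\frac1rE_r,\qquad V_r:=\begin{bmatrix}I_{r-1}\\-e_{r-1}^t\end{bmatrix}.$$

Thus $P_r$ is the orthogonal projector onto $e_r^\perp$, and the columns of $V_r$ are a basis of $e_r^\perp$. We drop the subscript when $r=n$, and $P_{jl}$ is the $(j,l)$ entry of $P$.

The vector $\operatorname{vec}X$ stacks the columns $X_{:j}$ of $X$. We use the usual rules for Kronecker products, including

$$\operatorname{vec}(AZB)=(B^t\otimes A)\operatorname{vec}Z,\qquad \mathcal R(A\otimes B)=\mathcal R(A)\otimes\mathcal R(B).$$

The *lifting* of an $n\times k$ matrix $X$ is

$$Y_X:=\begin{pmatrix}1\\ \operatorname{vec}X\end{pmatrix}\begin{pmatrix}1\\ \operatorname{vec}X\end{pmatrix}^t .$$

In a matrix $Y$ of this size, the first row and column have index $0$. The rest is divided into $n\times n$ blocks $Y_{jl}$, $1\le j,l\le k$.

## 2 Quadratic Assignment Problem

### 2.1 Geometry of the Feasible Set

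The QAP minimizes a quadratic function over the set $\Pi$ of $n\times n$ permutation matrices. Define

$$w:=\begin{pmatrix}1\\ \frac1n e\otimes e\end{pmatrix},\qquad
\hat V:=\begin{bmatrix}1&0\\ \frac1n e\otimes e&V\otimes V\end{bmatrix},\qquad
T:=\begin{bmatrix}-e&I\otimes e^t\\-e&e^t\otimes I\end{bmatrix}.$$

The equation $T\binom{y_0}{\operatorname{vec}Z}=0$ says that every row sum and column sum of $Z$ equals $y_0$. In particular $Tw=0$.

**Theorem 2.1** ([ZHA96, Theorem 3.2]). *Let $n\ge2$, and let $\hat Y:=\frac1{n!}\sum_{X\in\Pi}Y_X$ be the barycenter. Then:*

1. *With $Q:=0\oplus(P\otimes P)$,*
$$\hat Y=ww^t+\frac1{n-1}\,Q.\tag{2.1}$$
*Explicitly, the $0$th column is $w$, each diagonal block is $\frac1nI$, and each off-diagonal block is $\frac1{n(n-1)}(E-I)$.*
2. *$\operatorname{rank}\hat Y=(n-1)^2+1$.*
3. *The eigenvalues of $\hat Y$ are $2$, $\frac1{n-1}$ and $0$, with multiplicities $1$, $(n-1)^2$ and $2n-1$.*
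4. *$\mathcal N(\hat Y)=\mathcal R(T^t)$.*
5. *The columns of $\hat V$ are a basis of $\mathcal R(\hat Y)$, and $T\hat V=0$.*

**Proof.** For every $X\in\Pi$, the centered columns $d_j:=X_{:j}-e/n$ satisfy $e^td_j=0$ and $d_l^td_j=P_{jl}$. A permutation of the rows maps $\Pi$ onto itself and permutes the entries of all the $d_j$ in the same way. So the average of $d_j$ over $\Pi$ is a multiple of $e$, hence zero, and the average of $d_jd_l^t$ has the form $\alpha I+\beta E$. This matrix annihilates $e$, so it equals $\alpha P$. Taking the trace gives $\alpha(n-1)=P_{jl}$. Since $\binom1{\operatorname{vec}X}=w+(0,d_1^t,\dots,d_n^t)^t$, averaging $Y_X$ gives (2.1). Its blocks are $\frac1{n^2}E+\frac1{n-1}P_{jl}P$, which are those listed in 1.

The matrix $Q$ is the orthogonal projector onto $\{0\}\times\mathcal R(V\otimes V)$, a space of dimension $(n-1)^2$. Also $Qw=0$ and $w^tw=2$. Thus (2.1) is a spectral decomposition. This gives 2 and 3, and shows that the columns of $\hat V$ are a basis of $\mathcal R(\hat Y)=\mathbb Rw+\mathcal R(Q)$.

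Finally, every vector can be written uniquely as $y=y_0w+\binom0{\operatorname{vec}Z}$. Since $Tw=0$,
$$Ty=0\iff Ze=Z^te=0\iff PZP=Z\iff \tbinom0{\operatorname{vec}Z}\in\mathcal R(Q)\iff y\in\mathcal R(\hat Y).$$
Hence $T\hat V=0$, and taking orthogonal complements gives 4. $\square$

The minimal face and a strictly feasible point now follow. The next statement applies to the relaxation $(P_1)$ of [ZHA96, Section 3.2], whose constraint $\operatorname{trace}DY=0$ has $D=T^tT$.

**Corollary 2.1.** *Let $n\ge2$ and $r:=(n-1)^2+1$. Suppose that $\mathcal F\subseteq\mathcal P_{n^2+1}$ contains $Y_X$ for all $X\in\Pi$, and that $\operatorname{trace}T^tTY=0$ on $\mathcal F$. Then the smallest face of $\mathcal P_{n^2+1}$ containing $\mathcal F$ is $\hat V\mathcal P_r\hat V^t$, which has dimension $r(r+1)/2$. Moreover, $\hat Y=\hat V\hat R\hat V^t$, where*

$$\hat R:=1\oplus\frac1{n-1}(K\otimes K)\succ0,\qquad K:=(V^tV)^{-1}=I_{n-1}-\frac1nE_{n-1}.$$

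**Proof.** Substituting $P=VKV^t$ in (2.1) gives the last assertion.

The matrices $Y\succeq0$ with $\operatorname{trace}T^tTY=0$, equivalently $TY=0$, form a face containing $\mathcal F$. Since $\mathcal N(T)=\mathcal R(\hat V)$, this face is $\hat V\mathcal P_r\hat V^t$. Its dimension is as stated because $\hat V$ has full column rank.

Conversely, any face containing $\mathcal F$ contains $\hat Y$. Given $R\succeq0$, choose $\varepsilon>0$ with $\hat R-\varepsilon R\succeq0$. Then $\hat Y$ is the sum of $\varepsilon\hat VR\hat V^t$ and a positive semidefinite matrix, so that face also contains $\hat VR\hat V^t$. $\square$

### 2.2 Gangster Operator

Throughout this subsection $n\ge3$. For a symmetric set $J$ of positions, the *gangster operator* $\mathcal G_J$ keeps the entries in $J$ and replaces the others by zero. Its range is denoted $\mathcal S_J$.

We take $J$ to consist of the off-diagonal positions of the diagonal blocks and the diagonal positions of the off-diagonal blocks. Every $Y_X$ with $X\in\Pi$ vanishes on $J$.

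Let $H$ be the graph on $\{1,\dots,n\}$ with the $n$ edges

$$\{1,n\},\ \dots,\ \{n-1,n\},\ \{n-2,n-1\}.$$

Obtain $\bar J$ from $J$ by deleting the positions in the blocks $Y_{pq}$ for which $\{p,q\}$ is an edge of $H$. Put $\hat J:=\bar J\cup\{(0,0)\}$. These are the positions constrained in the final relaxation of [ZHA96].

As in the thesis, we prove surjectivity by examining the adjoint. The following lemma replaces the block calculations made there.

**Lemma 2.1.**

a) *The 0-1 vertex-edge incidence matrix of $H$ is nonsingular.*

b) *Let $M\in\mathcal S_n$ satisfy $a^tMa=0$ for all $a\perp e$. If $M$ vanishes on the diagonal, or on the edges of $H$, then $M=0$.*

**Proof.** Suppose that $f_p+f_q=0$ on every edge $\{p,q\}$. Then $f_p=-f_n$ for $p<n$, and the last edge gives $f_n=0$. The incidence matrix is square, so a) follows.

For b), the choice $a=u_p-u_q$ gives $2M_{pq}=M_{pp}+M_{qq}$. Thus a zero diagonal forces $M=0$. If $M$ vanishes on the edges of $H$, the same identity and a) show that its diagonal is zero. $\square$

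**Theorem 2.2** ([ZHA96, Theorem 3.3]). *Let $n\ge3$, and write $Y=\hat VR\hat V^t$ for $R\in\mathcal S_{(n-1)^2+1}$. Then:*

1. *$\mathcal G_{\bar J}(Y)=0$ implies $\mathcal G_J(Y)=0$.*
2. *The map $R\mapsto\mathcal G_{\hat J}(Y)$ is onto $\mathcal S_{\hat J}$.*

**Proof.** Suppose that $\mathcal G_{\bar J}(Y)=0$. Write column $i$ of block column $p$ of $Y$ as $\binom{y_0}{\operatorname{vec}Z}$. Since $TY=0$, row $i$ and column $p$ of $Z$ have equal sums. That is,
$$\sum_q(Y_{qp})_{ii}=\sum_j(Y_{pp})_{ji}=(Y_{pp})_{ii}.$$
Hence $\sum_{q\ne p}(Y_{qp})_{ii}=0$, and only edges $\{p,q\}$ of $H$ can contribute to this sum. For fixed $i$, the numbers $(Y_{qp})_{ii}=(Y_{pq})_{ii}$ are therefore edge weights on $H$ with sum zero at each vertex. They vanish by Lemma 2.1 a), which proves 1.

For 2, we show that the adjoint is one-to-one. Let $W\in\mathcal S_{\hat J}$ satisfy $\hat V^tW\hat V=0$. Fix $b\perp e$ and put $M_{pq}:=b^tW_{pq}b$. For $a\perp e$, the vector $\binom0{a\otimes b}$ lies in $\mathcal R(\hat V)$, so $a^tMa=0$. The symmetric matrix $M$ vanishes on the edges of $H$, so $M=0$ by Lemma 2.1 b).

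Thus $b^tW_{pq}b=0$ for all $b\perp e$ and all $p,q$. Each block $W_{pq}$ is symmetric, and it either has zero diagonal or is diagonal. By Lemma 2.1 b) again, every block is zero. Finally, $W_{00}=w^tWw=0$. $\square$

## 3 Graph Partitioning Problem

Let $k\ge2$, and let $m=(m_1,\dots,m_k)^t$ have positive integer entries with sum $n$. The feasible set $\Pi_m$ of GP consists of the 0-1 matrices $X$ of size $n\times k$ with $Xe_k=e$ and $X^te=m$. Define

$$\hat V_m:=\begin{bmatrix}1&0\\ \frac1n m\otimes e&V_k\otimes V\end{bmatrix},\qquad
T_m:=\begin{bmatrix}-m&I_k\otimes e^t\\-e&e_k^t\otimes I\end{bmatrix},\qquad
G:=\operatorname{Diag}(m)-\frac1nmm^t,$$

and let $w_m$ be the first column of $\hat V_m$. The thesis obtains the next theorem by a second count. We deduce it from (2.1).

**Theorem 3.1** ([ZHA96, Theorem 4.1]). *For $k$ and $m$ as above, let $\hat Y_m$ be the average of $Y_X$ over $\Pi_m$. Then:*

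1. *$\hat Y_m=w_mw_m^t+\frac1{n-1}\big(0\oplus(G\otimes P)\big)$. Explicitly, the $0$th column is $w_m$, and block $(j,l)$ is*
$$\frac{m_j}nI+\frac{m_j(m_j-1)}{n(n-1)}(E-I)\quad\text{if }j=l,\qquad \frac{m_jm_l}{n(n-1)}(E-I)\quad\text{if }j\ne l.$$
2. *$\operatorname{rank}\hat Y_m=(k-1)(n-1)+1$.*
3. *$\mathcal N(\hat Y_m)=\mathcal R(T_m^t)$, and any $n+k-1$ rows of $T_m$ are a basis of this space.*
4. *The columns of $\hat V_m$ are a basis of $\mathcal R(\hat Y_m)$.*

**Proof.** Fix $X_0\in\Pi_m$. The group $\Pi$ acts transitively on $\Pi_m$ by left multiplication. So, as $X$ runs through $\Pi$, the product $XX_0$ takes each value in $\Pi_m$ equally often. Hence $\hat Y_m=L\hat YL^t$ with $L:=1\oplus(X_0^t\otimes I)$. Since $Lw=w_m$ and $X_0^tPX_0=G$, equation (2.1) gives the formula in 1. Its blocks are $\frac{m_jm_l}{n^2}E+\frac1{n-1}G_{jl}P$, which are those listed.

We have $Gv=0$ exactly when $X_0v$ is a constant vector. Every part is nonempty, so this happens exactly when $v$ is constant. Thus $\mathcal R(G)=e_k^\perp=\mathcal R(V_k)$. The range of a sum of positive semidefinite matrices is the sum of their ranges, so 4 and 2 follow from 1.

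Now write $y=y_0w_m+\binom0{\operatorname{vec}Z}$. Since $T_mw_m=0$,
$$T_my=0\iff Ze_k=0,\ Z^te=0\iff PZP_k=Z\iff y\in\mathcal R(\hat V_m).$$
Therefore the $n+k$ rows of $T_m$ span $\mathcal N(\hat Y_m)$, which has dimension $n+k-1$ by 2. The first $k$ rows have the same sum as the last $n$ rows, so any one row can be deleted. $\square$

**Remark.** The thesis calls the rows of $T_m$ a basis. Because of the relation just noted, one row must first be removed, as in statement 3.

## 4 Summary and Discussion

The proof of Theorem 2.1 uses only the symmetry of $\Pi$, the identities $X^te=e$ and $X^tX=I$, and elementary properties of projectors and Kronecker products. It shortens the earlier arguments in three places.

- One trace replaces the case-by-case counts of [ZHA96], or the expansion of moments behind Hoeffding's formula.
- Centering before averaging gives the spectral decomposition at once. The Schur complement, its factorization and the transfer of eigenvalues are no longer needed.
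- The equivalence of $PZP=Z$ with zero row and column sums identifies the null space. The rank $2n-1$ of the assignment constraints, used in [ZHA96], and the affine hull of $\Pi$, required by the approach of [TUN01], become consequences of the theorem.
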